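# The NP-hardness threshold as the onset of unavoidable chaos in robust, symmetric, local analog SAT solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of deterministic solvers for Boolean satisfiability ($k$-SAT) suggest that hard optimization is accompanied by transient chaos [1–3]. Could a better design avoid it? Here we answer this question, in the worst case, for continuous-time solvers that are smooth, bounded, locally coupled, symmetric under renaming of the variables, and robust. Robust means that almost every initial condition succeeds even after a weak perturbation of the equations, with Jacobian of operator norm up to a tolerance $\varepsilon$ that does not shrink with the size of the formula. The task is to satisfy a fraction $q$ of the clauses of a satisfiable formula, with $k\ge3$. For $q<1-2^{-k}$ a gradient flow of this kind does it, without chaos. For $q>1-2^{-k}$, the range in which the task is NP-hard [4], such solvers still exist. However, each of them has, on some satisfiable formulae, an invariant set of failing states with topological entropy at least $\varepsilon-o(1)$. No complexity assumption is used. The proof constructs formulae on which a robust flow can be unstable away from a subspace of wrong answers only by being chaotic inside it.

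---

A $k$-SAT formula $F$ has $N$ Boolean variables and $M$ clauses, each the OR of $k\geq 3$ literals on distinct variables. We assume that every variable occurs, and call the largest number of occurrences the *degree*. A random assignment satisfies on average a fraction

$$q_*=1-2^{-k}$$

of the clauses, and this fraction can be reached in polynomial time. Håstad proved that reaching any fixed $q>q_*$ is NP-hard, even for formulae known to be satisfiable [4]. Optimization hardness therefore has a sharp onset.

Ercsey-Ravasz and Toroczkai mapped $k$-SAT into a system of differential equations and observed that hard formulae make its trajectories transiently chaotic [1]. In line with observations on iterated maps [2], they suggested that chaos may be generic in algorithms for hard problems. The transition to chaos in their system was later located numerically [3]. These findings concern particular equations, and other designs have been argued to be free of chaos [5]. (That argument excludes transitivity on the whole phase space or global attractor, which still allows chaotic invariant subsets.) On the rigorous side, Everett showed that a system has positive entropy if certain of its own reachability problems require exponential time [6]. This needs a running-time lower bound as input. We know of no earlier theorem that forces positive entropy on a general class of SAT solvers.

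Here we prove such a theorem, and show that it takes effect at $q_*$. The *factor graph* of $F$ joins each clause to its variables. Give each vertex $\mu$ a state $x_\mu$ in a finite product of lines and circles, and let $\Omega$ be the product of these spaces, with its Euclidean metric. The initial condition is uniform in a product $I$ of compact boxes, one for each vertex. Boxes may be degenerate, so auxiliary variables may start at prescribed values. The state space and the box depend only on whether the vertex is a variable or a clause.

A variable reads TRUE when its state lies in a closed set $X^+$, and FALSE when it lies in a closed set $X^-$ at positive distance from $X^+$. Otherwise it is undecided. A state *reaches level $q$* if at least $qM$ clauses contain a literal that reads TRUE.

A *network* on $F$ is a $C^\infty$ system $\dot x=f(x)$ on $\Omega$ with three properties.

1. It is *bounded*: the trajectories from $I$ together have compact closure.
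2. It is *symmetric*: $f$ commutes with every permutation of variables and clauses that preserves $F$, including the signs of its literals.
3. It is *locally coupled*: the quantity

$$\Lambda=\sup_x\ \max_\mu\ \sum_\nu \operatorname{dist}(\mu,\nu)\left(\Big\|\frac{\partial f_\mu}{\partial x_\nu}\Big\|+\Big\|\frac{\partial f_\nu}{\partial x_\mu}\Big\|\right)\tag{1}$$

is finite. Here $x$ ranges over the closure in property 1, distances are taken in the factor graph, and $\infty\cdot0=0$.

Matrix norms are Euclidean operator norms throughout. A *local solver* assigns a network to every formula, with $\Lambda$ bounded in terms of the degree. The equations are otherwise arbitrary. They may contain any number of auxiliary variables, and they need not be efficiently computable from $F$.

A network has *tolerance $\varepsilon$ at level $q$* if there is a $\rho>0$ such that, for every $C^\infty$ vector field $g$ with

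$$\sup|g|\le\rho,\qquad \sup\|Dg\|\le\varepsilon,\tag{2}$$

almost every trajectory of $f+g$ from $I$ reaches level $q$ at some time. The perturbation is static. Like crosstalk in a circuit, it may couple any two elements. Its amplitude $\rho$ may depend on $F$ and be arbitrarily small. A solver is *robust at level $q$* if, for each $\Delta$, it has a common tolerance $\varepsilon(\Delta)>0$ on all satisfiable formulae of degree at most $\Delta$. No limit is placed on the search time.

We measure chaos by the topological entropy $h$, the exponential growth rate of the number of distinguishable trajectories. Positive entropy is much stronger than sensitivity over a finite time. A gradient flow can separate trajectories exponentially for arbitrarily long near a saddle point, yet its entropy is zero.

**Theorem 1.** *Let $k\ge3$.*

*(i) For $q<q_*$ there is a local solver, robust at level $q$, which on every formula is a gradient flow with zero topological entropy.*

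*(ii) For $q_*<q\le1$ there is a $\Delta=\Delta(k,q)$ with the following property. For every local solver that is robust at level $q$, and every $\varepsilon'<\varepsilon(\Delta)$, there is a satisfiable formula of degree at most $\Delta$ on which the flow has a compact invariant set $\Sigma$ of states below level $q$, with $h(\Sigma)\ge\varepsilon'$.*

*(iii) There is a local solver that is robust at level $1$, and hence at every level.*

Part (ii) comes from an inequality that holds on a single formula for all networks at once. There is also a version with no perturbations, which assumes instead a uniform form of the hyperbolicity conjectured in [1]. Call a trajectory $x(t)$ *$(\lambda,c)$-unstable*, with $\lambda,c>0$, if there is a $C^1$ family of symmetric matrices $Q(t)$ such that $\|Q(t)\|\le1$, $Q(0)$ has a positive eigenvalue, and

$$\dot Q+QJ+J^{\mathsf T}Q\succeq 2\lambda Q+c\,\mathrm{Id},\qquad J=Df(x(t)).\tag{3}$$

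This is the usual cone criterion for expansion at rate $\lambda$, with margin $c$.

**Theorem 2.** *Let $k\ge3$ and $q_*<q\le1$. There is a $\Delta$ such that, for every $\delta>0$, some satisfiable formula $F$ of degree at most $\Delta$ has the following property. Every network on $F$ has a compact invariant set $\Sigma$ of states below level $q$, lying in the closure of the trajectories from $I$, for which:*

*(a) if the network has tolerance $\varepsilon$ at level $q$, then*

$$h(\Sigma)\ \ge\ \varepsilon-\delta\Lambda;\tag{4}$$

*(b) if $I$ has full dimension, and every trajectory from $I$ that never reaches level $q$ is $(\lambda,c)$-unstable with $c\ge2\delta\Lambda$, then $h(\Sigma)\ge\lambda$.*

For exact solution of 3-SAT the formula can be written down. Put $N=3\ell$ variables on a ring, with $\ell\ge4$ not divisible by 3, and require exactly one of any three consecutive variables to be TRUE. Then (4) holds at level 1 with $\delta=2\pi/N$ (Supplementary sect. A). A network with zero entropy on this ring thus has tolerance at most $2\pi\Lambda/N$.

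The mechanism is as follows. Our formulae have a cyclic symmetry that every good assignment must break. The symmetric states form an invariant subspace $S$ of wrong answers, which almost every trajectory must move away from. Ordinarily this says nothing about the motion inside $S$, which could settle on a saddle point. We arrange, however, that in suitable coordinates the linearized motion across $S$ is within $\delta\Lambda$ of several copies of the linearized motion along $S$. If the motion along $S$ were regular, a small perturbation would turn $S$ into a trap. Robustness therefore gives almost every symmetric initial condition a positive Lyapunov exponent (sect. B), and this implies positive entropy (sect. C).

This chaos is transient in the following sense. Trajectories that start close enough to $I\cap S$ follow it for as long as we wish, but almost all of them leave a fixed neighbourhood of $S$ in order to reach level $q$. If the solver applies one fixed nearest-neighbour rule, the flow on $S$ is also its flow on the unsatisfiable quotient formula. There, almost every trajectory has a positive Lyapunov exponent.

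Several ingredients are borrowed. Symmetric states as an obstruction go back to Angluin's work on anonymous networks [7], and transverse stability on a set of positive measure underlies riddled basins [8]. The passage from exponents to entropy is Yomdin's theory [9]; stronger results of this type appear in [10]. For $q<1$ our formulae are modelled on the unique games of Khot and Vishnoi [11], combined with Håstad's test [4] in the manner of [12]. Khot and Vishnoi attach to adjacent vertices orthonormal bases that are close vector by vector. Controlling a flow for infinite time needs more, namely closeness in operator norm. We obtain it from Brownian motion on the rotation group (sects. D–F). The solver in Theorem 1(i) combines non-oblivious local search [13] with a volume argument like that of [14] (sect. G).

Neither robustness nor symmetry can simply be dropped from Theorem 1(ii). Uncoupled rotors, $\dot\theta_i=\omega_i$ and $\dot\omega_i=0$, have zero entropy and almost surely display every assignment. Without symmetry, a solution could be wired into the equations.

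The results concern the worst case. They do not locate the transition in random formulae, or show that typical trajectories pass near $\Sigma$. Nor does chaos certify that an individual formula is hard, as the ring shows. The equations of [1] have unbounded weights and lie outside our class. What the theorems establish is that no smooth, bounded, symmetric and locally coupled redesign can be both robust and free of chaos beyond $q_*$.

### Methods

Besides standard facts on entropy, hyperbolic sets and concentration, we use three published results.

**(M1) Local volume growth** [9]. Let $\varphi$ be a $C^\infty$ self-map of a compact Riemannian manifold and $\Gamma$ a compact $C^\infty$ curve. For every $\kappa>0$ there are $r,C>0$ such that $\varphi^t(\Gamma\cap\mathcal B)$ has length at most $Ce^{\kappa t}$, for every integer $t\geq1$ and every Bowen ball $\mathcal B=\{y: d(\varphi^iy,\varphi^ix)\le r,\ 0\le i\le t\}$.

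**(M2) Hypercontractivity** [15]. On a compact connected manifold with Ricci curvature at least $\kappa>0$ and normalized volume, $\|e^{s\nabla^2}u\|_p\le\|u\|_2$ for $2\le p\le1+e^{2\kappa s}$. The group $SO(m)$ with the Hilbert–Schmidt metric has Ricci curvature $(m-2)/4$.

**(M3) Unstable leaves** [16]. Let a $C^2$ diffeomorphism have an attracting set with a dominated splitting $E^u\oplus E^{cs}$, where $E^u$ is uniformly expanded. For Lebesgue-almost every point of its basin, every limit of the empirical measures is a Gibbs $u$-state. The support of such a state consists of whole strong unstable leaves. In particular, the $\omega$-limit set of almost every point contains a whole leaf.

## Supplementary Information

Truth values are written as $\pm1$, with $+1$ for TRUE.

**A. Flat formulae.** Let $n\ge3$ be odd. Let $R$ be the cyclic shift of $\mathbb R^{\mathbb Z_n}$, $(Rz)_j=z_{j-1}$, and let $W$ be the subspace of vectors with zero sum. Since $n$ is odd, $R$ restricts to an element of $SO(W)$.

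We call $F$ *$\delta$-flat* if two conditions hold. First, $\mathbb Z_n$ acts on $F$ by symmetries $\mu\mapsto\mu+j$, freely on the vertices of the factor graph. Second, there are *frames* $O_\mu\in SO(W)$ with

$$O_{\mu+1}=O_\mu R,\qquad \|O_\mu-O_\nu\|\le\delta\quad\text{for adjacent }\mu,\nu.\tag{5}$$

We call $F$ *$q$-obstructed* if every $\mathbb Z_n$-invariant assignment satisfies fewer than $qM$ clauses.

The ring of the main text is an example. Encode the constraint on $i-1,i,i+1$ by five 3-clauses, one for each forbidden pattern. The solutions are the three non-constant patterns of period 3 with one TRUE per period. Let $\mathbb Z_3$ act by $i\mapsto i+\ell$. An invariant solution would have the coprime periods 3 and $\ell$, and so would be constant. Hence the formula is 1-obstructed.

For $n=3$ the space $W$ is a plane, on which $R$ is the rotation by $2\pi/3$. Give variable $i$, and the five clauses centred at $i$, the rotation by $2\pi i/N$. Then (5) holds with $\delta=2\pi/N$.

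Sections B and C prove conclusions (a) and (b) of Theorem 2 for every $\delta$-flat, $q$-obstructed formula.

**B. Tolerance forces positive Lyapunov exponents.** Fix a network on such a formula, with flow $\varphi_t$. Label the vertices $(a,j)$, where $a$ names an orbit and $j\in\mathbb Z_n$. Let $S$ be the set of states for which $x_{(a,j)}$ does not depend on $j$. By symmetry, $S$ is invariant. Put

$$\mathcal K=\overline{\bigcup_{t\ge0}\varphi_t(I\cap S)},\qquad \Sigma=\bigcap_{t\ge0}\varphi_t(\mathcal K).$$

These are compact subsets of $S$. The set $\Sigma$ is invariant and has the same entropy as $\mathcal K$.

There is an $r_0>0$ such that all states within $r_0$ of $S$ are below level $q$. Indeed, if $2r_0$ is less than the distance between $X^+$ and $X^-$, two variables of one orbit cannot have opposite readings. The readings then extend to an invariant assignment.

*Comparison of the two linearizations.* For $y\in S$ let $A^j_{ab}=\partial f_{(a,0)}/\partial x_{(b,j)}$ at $y$. By symmetry the Jacobian acts as

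$$(J\xi)_{(a,i)}=\sum_{b,j}A^j_{ab}\,\xi_{(b,i+j)}.$$

Write the tangent space of $\Omega$ as $E\otimes\mathbb R^{\mathbb Z_n}$, where $E$ has one block for each orbit. The tangent space of $S$ is a copy of $E$, and its orthogonal complement is $E\otimes W$. Both are preserved by $J$, so $J=J^\parallel\oplus J^\perp$, with blocks

$$J^\parallel_{ab}=\sum_jA^j_{ab},\qquad J^\perp_{ab}=\sum_jA^j_{ab}\otimes R^{-j}.$$

Let $\mathcal O$ be the constant orthogonal map of $E\otimes W$ that acts as $\mathrm{Id}\otimes O_{(a,0)}$ on block $a$. Define

$$\tilde J=\mathcal O^{-1}(J^\parallel\otimes \mathrm{Id}_W)\,\mathcal O,\qquad \tilde J_{ab}=\sum_jA^j_{ab}\otimes O_{(a,0)}^{-1}O_{(b,0)}.$$

By (5),

$$\|O_{(a,0)}^{-1}O_{(b,0)}-R^{-j}\|=\|O_{(b,j)}-O_{(a,0)}\|\le\delta\operatorname{dist}\big((a,0),(b,j)\big).$$

By (1) and symmetry, the norms of the blocks of $\tilde J-J^\perp$ therefore sum to at most $\delta\Lambda$ along every row and every column. Schur's test gives

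$$\|\tilde J(y)-J^\perp(y)\|\le\delta\Lambda,\qquad y\in \mathcal K.\tag{6}$$

*The exponent.* Let $\Phi_t(y)$ be the derivative of $\varphi_t|_S$ at $y$, and let $E_0\subset E$ be the tangent space of the box $I\cap S$. We claim that tolerance $\varepsilon>\delta\Lambda$ implies

$$\lambda(y):=\limsup_{t\to\infty}\frac1t\ln\big\|\Phi_t(y)|_{E_0}\big\|\ \ge\ \varepsilon-\delta\Lambda\tag{7}$$

for almost every $y\in I\cap S$.

Suppose not. Then there are $\gamma\in(0,\varepsilon-\delta\Lambda)$, $C\ge1$, and a set $Y$ of positive measure in the relative interior of $I\cap S$, such that

$$\|\Phi_t(y)|_{E_0}\|\le Ce^{\gamma t}\qquad\text{for all }y\in Y,\ t\ge0.$$

*Construction of a trap.* Near $S$ write $x=y+w$, with $y\in S$ and $w\in E\otimes W$. These coordinates are isometric. Consider the vector field $f^*$ given by

$$\dot y=f(y),\qquad \dot w=(\tilde J(y)-\gamma)\,w.\tag{8}$$

The difference $e=f^*-f$ vanishes on $S$. Its derivative there is $0\oplus(\tilde J-J^\perp-\gamma)$, which has norm at most $\gamma+\delta\Lambda$ on $\mathcal K$.

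Fix $\varepsilon_1$ strictly between $\gamma+\delta\Lambda$ and $\varepsilon$, and $\kappa>0$ with $(1+\kappa)\varepsilon_1<\varepsilon$. Choose a smooth $\chi:S\to[0,1]$ that equals 1 on $\mathcal K$ and is supported in a sufficiently small compact neighbourhood of $\mathcal K$. For all small $r<r_0$ we then have

$$\|De\|\le\varepsilon_1,\qquad |e|\le\varepsilon_1|w|\qquad\text{when }y\in\operatorname{supp}\chi,\ |w|\le r.$$

Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 on some interval $[0,r']$, vanishes on $[r,\infty)$, and satisfies $|s\psi'(s)|\le\kappa$. This is possible because $\int_0^r ds/s$ diverges. The perturbation $g=\chi(y)\psi(|w|)\,e$ obeys

$$|g|\le\varepsilon_1r,\qquad \|Dg\|\le\varepsilon_1\big(1+\kappa+r\sup|\nabla\chi|\big).$$

Whatever $\rho$ is, it satisfies (2) once $r$ is small enough.

For $y\in\mathcal K$ and $|w|\le r'$ we have $f+g=f^*$. The solution of (8) is

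$$y(t)=\varphi_t(y),\qquad w(t)=e^{-\gamma t}\,\mathcal O^{-1}\big(\Phi_t(y)\otimes \mathrm{Id}_W\big)\mathcal O\,w(0).$$

Take $y\in Y$ and $w(0)\in E_0\otimes W$ with $|w(0)|<r'/C$. Since $\mathcal O$ preserves $E_0\otimes W$, we get $|w(t)|<r'$ for all $t\geq0$. This is therefore a trajectory of $f+g$, and it never reaches level $q$. By Fubini's theorem such initial conditions fill a subset of $I$ of positive measure. This contradicts the tolerance and proves (7).

**C. From exponents to entropy.** We show that, for every network,

$$\lambda(y)\le h:=h(\Sigma)\qquad\text{for almost every }y\in I\cap S.\tag{9}$$

Cut off $f|_S$ outside a neighbourhood of $\mathcal K$, and regard it as a vector field on a large torus. Then (M1) applies to its time-one map.

Let $\Gamma\subset I\cap S$ be a segment in a coordinate direction $\xi\in E_0$, and let $\kappa>0$. For large integers $t$, the set $\mathcal K$ is covered by $e^{(h+\kappa)t}$ Bowen balls of the radius given by (M1). Thus

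$$\int_\Gamma|\Phi_t(y)\xi|\,dy=\operatorname{length}\varphi_t(\Gamma)\le Ce^{(h+2\kappa)t}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $y\in\Gamma$ has $|\Phi_t(y)\xi|\le e^{(h+3\kappa)t}$ for all large integers $t$. Other times cost a bounded factor. Let $\kappa\to0$, apply Fubini's theorem, and run through the finitely many coordinate directions. This gives (9).

Together, (7) and (9) prove (4) when $\varepsilon>\delta\Lambda$. Otherwise (4) is trivial.

For Theorem 2(b), take any $y\in I\cap S$. Its trajectory never reaches level $q$, so it satisfies (3). Replace $J$ in (3) by $J^\parallel\oplus\tilde J$. By (6), the left side changes in norm by at most $2\delta\Lambda\le c$. Hence every solution of $\dot\xi=(J^\parallel\oplus\tilde J)\xi$ satisfies

$$\frac d{dt}\langle\xi,Q\xi\rangle\ge2\lambda\langle\xi,Q\xi\rangle.$$

Starting with $\langle\xi,Q\xi\rangle>0$, we get $|\xi(t)|\ge\text{const}\cdot e^{\lambda t}$. This linear system is orthogonally equivalent to $n$ copies of $\dot\xi=J^\parallel\xi$. Since $I$ has full dimension, $E_0=E$, and so $\lambda(y)\ge\lambda$. Now (9) gives $h\ge\lambda$.

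**D. Brownian frames remove influential coordinates.** For $u:\{\pm1\}^{\mathbb Z_n}\to\mathbb R$ write $u(z)=\sum_T\hat u(T)\prod_{j\in T}z_j$. For a fixed integer $d$ put

$$\operatorname{Inf}_j(u)=\sum_{T\ni j,\ |T|\le d}\hat u(T)^2.$$

**Lemma 1.** *Fix $d$, $k$ and $\delta,\eta,\theta>0$. For all large odd $n$ there is a random $B\in SO(W)$ with two properties.*

*(a) $\Pr(\|B-\mathrm{Id}\|>\delta/2)\le\eta/k$.*

*(b) Let $A:SO(W)\times\{\pm1\}^{\mathbb Z_n}\to[-1,1]$ be any Borel function with $A(OR,z)=A(O,Rz)$, and put $u_O(z)=\mathbb E_B\,A(OB,z)$. Then $\max_j\operatorname{Inf}_j(u_O)\le\theta^2$ for all $O$ outside a set of Haar measure at most $\eta$.*

*Proof.* Let $m=n-1\geq4$. Let $B_s$ be Brownian motion on $SO(W)\cong SO(m)$, with generator $\nabla^2$ and $B_0=\mathrm{Id}$. Take $B=B_{t/m}$, where $t>0$ satisfies $2(t+6\sqrt t)^{1/2}\le\delta/2$ and does not depend on $n$.

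(a) For a unit vector $v$ let $Z(O)=\langle v,Ov\rangle$, so that $|\nabla Z|\le1$. The matrices $(e_ie_j^{\mathsf T}-e_je_i^{\mathsf T})/\sqrt2$, $i<j$, form an orthonormal basis of the Lie algebra, and their squares sum to $-\frac{m-1}2\mathrm{Id}$. Thus $\nabla^2Z=-\frac{m-1}2Z$. Itô's formula gives

$$1-Z(B)\le t/2-\mathcal M_{t/m},$$

where $\mathcal M$ is a continuous martingale, started at 0, whose quadratic variation at time $t/m$ is at most $2t/m$. The exponential martingale inequality gives $\Pr(-\mathcal M_{t/m}>3\sqrt t)\le e^{-9m/4}$. Outside this event,

$$|Bv-v|^2=2(1-Z(B))\le t+6\sqrt t.$$

The unit sphere has a $\frac12$-net of at most $5^m$ points, and an operator norm is at most twice the maximum over this net. So $\|B-\mathrm{Id}\|\le\delta/2$, except with probability at most $5^me^{-9m/4}$, which tends to zero.

(b) Let $a_j(O)=\operatorname{Inf}_j(A(O,\cdot))^{1/2}$. The symmetry of $A$ gives $a_j(OR)=a_{j+1}(O)$, so all the $a_j$ have the same $L^2$ norm. Parseval's identity gives $\sum_ja_j^2\le d$. Hence $\|a_j\|_2^2\le d/n$.

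Since $\operatorname{Inf}_j^{1/2}$ is a seminorm,

$$\operatorname{Inf}_j(u_O)^{1/2}\le\mathbb E_B\,a_j(OB)=\big(e^{(t/m)\nabla^2}a_j\big)(O).$$

We may use (M2) with $p=2+t/4$, because $2\cdot\frac{m-2}4\cdot\frac tm\ge t/4$. By Markov's inequality and a union over $j$, the exceptional set has measure at most

$$n\,\theta^{-p}(d/n)^{p/2}.$$

This tends to zero, since $p>2$ does not depend on $n$. ∎

**E. A test for $k$-SAT.** Let $P:\{\pm1\}^k\to\{0,1\}$ be a constraint, extended multilinearly to $[-1,1]^k$. For $k$-SAT, $P(s)=1-2^{-k}\prod_l(1-s_l)$.

A *$(q_1,q_0)$-test* for $P$ consists of constants $d,\theta>0$ and, for each $n$, random points $z^1,\dots,z^k\in\{\pm1\}^{\mathbb Z_n}$ such that:

- $\mathbb E\,P(z^1_j,\dots,z^k_j)\ge q_1$ for every coordinate $j$;
- $\mathbb E\,P(u(z^1),\dots,u(z^k))\le q_0$ for every odd function $u$ with values in $[-1,1]$ and $\max_j\operatorname{Inf}_j(u)\le\theta^2$.

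The following is a form of Håstad's test [4]. We include the short proof.

**Lemma 2.** *For $k\ge3$ and $0<\eta\le\frac12$, $k$-SAT has a $(1,q_*+\eta)$-test.*

*Proof.* Take $\theta=\eta$, and $d$ with $(1-\eta)^{d/2}\le\eta$. Choose $z^1,\dots,z^{k-1}$ independently and uniformly. Put

$$z^k_j=(-1)^{k-1}\xi_j\,z^1_j\cdots z^{k-1}_j.$$

Here $\xi_j=1$ if $z^1_j=-1$. If $z^1_j=1$, then $\xi_j$ is $-1$ with probability $\eta$ and $1$ otherwise, independently. When the first $k-1$ entries of a coordinate are FALSE, the last is TRUE. So $q_1=1$.

Expand $\mathbb E\prod_l(1-u(z^l))$. Since $u$ has mean zero, every non-constant term that omits one of the indices $2,\dots,k$ vanishes. The two remaining terms are $\pm\mathbb E\,G(z^1)$ and $\pm\mathbb E\,u(z^1)G(z^1)$, where

$$G(z^1)=\mathbb E\Big[\prod_{l\ge2}u(z^l)\,\Big|\,z^1\Big]=\sum_{|T|\text{ odd}}\pm\,\hat u(T)^{k-1}\,\pi_T(z^1),\qquad \pi_T(z)=\prod_{j\in T}\big((1-\eta)z_j-\eta\big).$$

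We have $\sum_T|\hat u(T)|^{k-1}\le1$, and $|\mathbb E\,\pi_T|=\eta^{|T|}\le\eta$. We also have $|\mathbb E\,u\pi_T|\le\eta$, in both of the following cases.

- If $|T|>d$, then $\|\pi_T\|_2=((1-\eta)^2+\eta^2)^{|T|/2}\le(1-\eta)^{d/2}\le\eta$.
- If $|T|\le d$, the absolute values of the Fourier coefficients of $\pi_T$ sum to 1, and $|\hat u(T')|\le\eta$ for all $T'\subset T$.

Each remaining term is therefore at most $\eta$ in absolute value. So $\mathbb E\,P\le1-2^{-k}(1-2\eta)\le q_*+\eta$. ∎

**F. Flat formulae beyond the threshold.** In this section a formula is a collection of constraints $P$, each applied to $k$ literals.

**Lemma 3.** *Suppose $P$ has a $(q_1,q_0)$-test, and let $0<\eta<1/6$. There is a $\Delta=\Delta(k,\eta)$ such that, for every $\delta>0$, there is a $\delta$-flat formula of degree at most $\Delta$ with the following properties. Some assignment satisfies a fraction at least $q_1-7\eta$ of the constraints, and all of them if $q_1=1$. Every invariant assignment satisfies a fraction at most $q_0+8\eta$.*

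It is essential that $\Delta$ does not depend on $\delta$, since $\varepsilon$ and $\Lambda$ depend on $\Delta$.

*Proof.* Put $C=\lceil\eta^{-2}\rceil$ and $\Delta=\lceil k^2C/\eta\rceil$. Take $n$ and $B$ from Lemma 1.

*Queries and their types.* Consider the following experiment. Choose a Haar-random $O\in SO(W)$, copies $B_1,\dots,B_k$ of $B$, and the points $(z^1,\dots,z^k)$ of the test, all independently. Its *queries* are the pairs $(OB_l,z^l)$.

Right multiplication by the powers of $R$ is a free action of a finite group. We can therefore partition $SO(W)$ into finitely many Borel cells, of diameter at most $\delta/2$ in operator norm, which this action permutes freely. Select one cell $\mathcal C$ from each orbit of cells, and a point $O_{\mathcal C}\in\mathcal C$.

A *type* is a pair $\tau=(\mathcal C,z)$, where $\mathcal C$ is a selected cell and $z_0=1$. Every possible query has a unique expression

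$$(O'R^j,\ \sigma R^{-j}z),\qquad O'\in\mathcal C,\quad (\mathcal C,z)\text{ a type},\quad j\in\mathbb Z_n,\quad\sigma=\pm1.\tag{10}$$

Let $p_\tau$ be the probability that a uniformly chosen one of the $k$ queries has type $\tau$.

*The formula.* Let $L$ be a large integer. Create $\lceil p_\tau L\rceil$ orbits of variables of each type $\tau$, which makes at most $2L$ orbits in all. If orbit $a$ has type $(\mathcal C,z)$, give its variable $(a,j)$ the frame $O_{\mathcal C}R^j$ and the *planted value* $z_j$.

Run the experiment $CL$ times independently. In each run, let $(\tau_l,j_l,\sigma_l)$ be the data (10) of query $l$. Choose orbits $a_l$ of type $\tau_l$, independently and uniformly. Add the $n$ constraints

$$P\big(\sigma_1x_{(a_1,j_1+j)},\dots,\sigma_kx_{(a_k,j_k+j)}\big),\qquad j\in\mathbb Z_n,\tag{11}$$

and give the $j$-th of them the frame $OR^j$. The group $\mathbb Z_n$ acts freely by symmetries, and the first condition in (5) holds. If $\|B_l-\mathrm{Id}\|\le\delta/2$ for all $l$, the second condition holds on all the edges of this run.

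*The planted assignment.* Under the planted values, the $l$-th literal in (11) equals $z^l_j$. These values therefore satisfy every constraint if $q_1=1$. In general they satisfy a fraction at least $q_1-\eta$, with probability tending to 1 as $L\to\infty$.

*Invariant assignments.* An invariant assignment gives one sign to each orbit. Fix one, and let $\bar x_\tau$ be its mean over the orbits of type $\tau$, or zero if there are none. Define $A$ at the query (10) to be $\sigma\bar x_\tau$. Then $A$ is odd in $z$, and $A(OR,z)=A(O,Rz)$.

The constraints of one run are satisfied or violated together. By multilinearity and independence, they are satisfied with probability

$$\mathbb E\,P\big(u_O(z^1),\dots,u_O(z^k)\big)\le q_0+\eta,$$

where we used Lemma 1(b) and the definition of a test. By Hoeffding's inequality, the satisfied fraction exceeds $q_0+2\eta$ with probability at most $e^{-2\eta^2CL}\le e^{-2L}$. There are at most $4^L$ invariant assignments. With probability tending to 1, none of them exceeds $q_0+2\eta$.

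*Pruning.* As in standard degree reduction [17], delete a run in any of three cases.

1. Some $\|B_l-\mathrm{Id}\|$ exceeds $\delta/2$. This has probability at most $\eta$.
2. It uses an orbit twice, or uses the same set of orbits as another run. This has probability tending to zero as $L\to\infty$.
3. One of its orbits occurs in at least $\Delta$ other runs. A given orbit occurs on average in at most $CL\cdot kp_\tau/\lceil p_\tau L\rceil\le kC$ other runs. So this has probability at most $k^2C/\Delta\le\eta$.

For large $L$ the expected deleted fraction is at most $3\eta$. With probability at least $\frac12$ it is at most $6\eta$, and then deletion changes each satisfied fraction by at most $6\eta$. Fix an outcome in which all these events hold, and discard the unused variables. The resulting formula has the stated properties. ∎

To prove Theorem 2, choose $\eta$ with $q_*+9\eta<q$. Lemmas 2 and 3 give, for every $\delta$, a satisfiable, $\delta$-flat, $q$-obstructed formula of degree at most $\Delta(k,\eta)$. Sections B and C apply to it.

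Theorem 1(ii) follows. On formulae of this degree the solver has a fixed tolerance $\varepsilon$ and a fixed bound on $\Lambda$, so we may take $\delta$ small enough that $\delta\Lambda\le\varepsilon-\varepsilon'$.

**G. A gradient solver below the threshold.** Let $q<q_*$ and $\beta=(q_*-q)/(5k)$. Let $d_i$ be the number of clauses containing variable $i$, so that $N\le\sum_id_i=kM$. We use the clause functions of [1], $K_m(s)=2^{-k}\prod_i(1-c_{mi}s_i)$, where $c_{mi}\in\{0,\pm1\}$ is the sign of variable $i$ in clause $m$. Expand

$$H(s)=\sum_m(1-K_m(s))=q_*M+\sum_{T\ne\emptyset}\hat H(T)\prod_{i\in T}s_i,$$

and define

$$U(s)=\sum_{T\ne\emptyset}\frac{\hat H(T)}{|T|}\prod_{i\in T}s_i+\frac\beta2\sum_id_is_i^2.$$

Each variable carries an angle $\theta_i$, initially uniform, and the clauses carry no state. Put $s_i=\sigma(\theta_i)$, where

$$\sigma(\theta)=\tanh(b\cos\theta),\qquad \zeta(\theta)=-\int_0^\theta\sigma(\theta')\,d\theta',$$

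and $b$ is a large constant. Read TRUE if $s_i\ge\frac12$ and FALSE if $s_i\le-\frac12$. The equations are

$$\dot\theta_i=\zeta(\theta_i)\,\frac{\partial U}{\partial s_i}.\tag{12}$$

They are symmetric, and $\Lambda$ is bounded in terms of $k$, $b$ and the degree.

The periodic functions $\zeta$ and $\sigma'$ have the same sign, and both vanish only at $0$ and $\pi$, with simple zeros. Thus (12) is the gradient ascent of $U$ in the smooth metric $\sum_i(\sigma'/\zeta)(\theta_i)\,d\theta_i^2$. Its only recurrent points are equilibria, so its entropy is zero.

For large $b$ we have

$$\beta\,\zeta\sigma'\ge2(1-|\sigma|)-2\beta.\tag{13}$$

This is clear where $1-|\sigma|\le\beta$. Elsewhere $\theta$ is within $O(1/b)$ of $\pm\pi/2$. There $|\zeta|\ge1$ and $|\sigma'|\ge\frac b2(1-|\sigma|)$ once $b$ is large, and it suffices to take also $b\ge4/\beta$.

Consider a state below level $q$, and a clause in which no literal reads TRUE. If the clause has an undecided variable $i$, then $1-K_m\le1\le2(1-|s_i|)$. Otherwise all its literals read FALSE, and $1-K_m\le\frac12\sum_{i\in m}(1-|s_i|)$. Summing over all clauses,

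$$H(s)\le qM+2\sum_id_i(1-|s_i|).\tag{14}$$

Since $\zeta'=-\sigma$, the divergence of (12) is

$$\operatorname{div}f=q_*M-H(s)+\beta\sum_id_i\big(\zeta(\theta_i)\sigma'(\theta_i)-s_i^2\big).$$

By (13) and (14), at every state below level $q$ this is at least $(q_*-q)M-3\beta kM=2\beta kM$.

If $\|Dg\|\le\beta$, then $|\operatorname{div}g|\le\beta N\le\beta kM$. So $f+g$ expands volume at rate at least $\beta kM$ at all states below level $q$. The total volume is finite. Hence the fraction of initial conditions that have not reached level $q$ by time $t$ is at most $e^{-\beta kMt}$. The solver has tolerance $\beta$ on every formula, which proves Theorem 1(i).

**H. A robust solver at level 1.** This solver is a blind chaotic search. Its purpose is to show that the hypotheses of our theorems can be met, and we claim no efficiency for it.

Take the suspension flow of a hyperbolic automorphism of the two-torus, and embed its phase space in $\mathbb R^7$. Extend the flow so that, on a thin closed tubular neighbourhood $D$, it commutes with the normal projection and contracts the normal directions. Then $D$ is a trapping region for a hyperbolic attractor with one expanding direction. Its weak stable foliation is smooth and has codimension one, and the leaf of each periodic orbit is dense.

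An adapted metric gives a smooth field $Q_0$ of symmetric matrices on $D$, with $\|Q_0\|\le1$ and one positive eigenvalue. It is negative definite along the weak stable leaves, and satisfies (3) for some $\lambda,c>0$.

Give every variable an uncoupled copy of this system, started in a full-dimensional box in $D$. Let $X^\pm$ be disjoint compact neighbourhoods of two periodic orbits $\gamma^\pm$. This is a local solver, with $\Lambda=0$. The direct sum $Q=\bigoplus_iQ_0(x_i)$ satisfies (3) with the same constants for every $N$. So the hypothesis of Theorem 2(b) holds.

We show that the tolerance is at least $c/4$. Let $g$ satisfy (2) with $\varepsilon=c/4$ and $\rho$ small. Then $D^N$ is still trapping. The left side of (3) changes in norm by at most $c/2+O(\rho)$, so (3) still holds with margin $c/4$. By the cone criterion, the attracting set of the time-one map has a splitting as in (M3), with $E^u$ of dimension $N$ inside the cone $\langle\xi,Q\xi\rangle\ge0$. For almost every initial condition, the $\omega$-limit set therefore contains a whole strong unstable leaf $\mathcal L$.

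Fix a finite atlas of foliation charts for one copy of the system. Around a point of $\mathcal L$, take a product of these charts that contains a ball of fixed radius. Let $y=(y_1,\dots,y_N)$ be the coordinates transverse to the weak stable leaves. Because $Q_0$ is negative definite along these leaves, vectors in the cone satisfy $|\xi|\le C|dy(\xi)|$. The leaf $\mathcal L$ is complete and has dimension $N$. Lifting paths shows that its image under $y$ contains a cube of some side $r>0$, independent of $g$.

In each chart, fix in advance finitely many plaques of the weak stable leaf of $\gamma^+$ that meet every transverse interval of length $r$. Do the same for $\gamma^-$. There is a time $T$ at which the unperturbed flow has carried all these plaques a fixed distance inside $X^+$ and $X^-$, respectively.

Now take any assignment. By the choice of $r$, some point of $\mathcal L$ has each of its $N$ components on a plaque of the required sign. At time $T$ its unperturbed trajectory reads that assignment. By Gronwall's inequality, its perturbed trajectory is then in the interior of the same readout region, provided $\rho$ is small in terms of $N$.

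The $\omega$-limit set is invariant, so it meets this open region. Hence almost every trajectory of $f+g$ displays every assignment, including a solution if there is one. This proves Theorem 1(iii).

**I. $k$-XORSAT.** The same threshold phenomenon occurs for parity checks on $k\ge3$ variables. We use the checks directly as constraint vertices, and count one when all its variables are decided and have the right parity.

Sections B and C apply unchanged. Section G applies with $H$ the sum of the multilinear extensions of the checks, and $q_*=\frac12$.

In place of Lemma 2, take $z^k_j=\xi_jz^1_j\cdots z^{k-1}_j$, where each $\xi_j$ is $-1$ independently with probability $\eta$ [4]. Each coordinate passes with probability $1-\eta$. With $d$ and $\theta$ as in Lemma 2, an odd function with small influences passes with probability

$$\tfrac12+\tfrac12\sum_T\hat u(T)^k(1-2\eta)^{|T|}\le\tfrac12+\eta.$$

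So Lemma 3 applies. Replace "satisfiable" throughout by "having an assignment that satisfies a fraction at least $q_1$", for any fixed $q_1$ with $q<q_1<1$. Then Theorem 1(i) and (ii) hold with threshold $\frac12$, and the solver of sect. H is robust at level $q$. Once more, the threshold is the point at which the task becomes NP-hard [4].
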